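\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\II}{\mathcal I}
\newcommand{\CC}{\mathcal C^0}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sol}{\mathrm{Sol}(P,u_0)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Solution Properties of Convex Sweeping Processes\\ with Velocity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the sweeping process $A_1\dot u+A_0u-f\in-\mathcal N_{C(t)}(\dot u)$ in a Hilbert space, Thieu gave sufficient conditions for Lipschitz dependence on the initial value and for the convexity and boundedness of the solution set. We determine exactly which pairs $(A_0,A_1)$ guarantee Lipschitz dependence, find the best modulus of every such pair up to a factor of five, and compute the optimal modulus in the setting of Thieu's theorems. An exact formula shows that the solution set is always convex, which answers both of Thieu's open questions. We also obtain necessary and sufficient conditions for this set to be bounded in $W^{1,1}$ and to be closed under uniform convergence.
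\end{abstract}

\noindent\textbf{Keywords.} Sweeping process; velocity constraint; optimal Lipschitz modulus; solution set; decomposable set

\smallskip
\noindent\textbf{AMS classification.} 49J40 $\cdot$ 47J20 $\cdot$ 47J22 $\cdot$ 34G25

\section{Introduction}

Sweeping processes whose moving set restricts the velocity, rather than the state, go back to Siddiqi and Manchanda~\cite{SM}. They extend evolution variational inequalities of mechanics~\cite{DL} and serve as models of nonregular electrical circuits~\cite{AHT,AL}.

We work with the model of Adly, Haddad and Thibault~\cite{AHT}. Its data are a real Hilbert space $\HH$, a time $T>0$, two bounded, symmetric, positive semidefinite linear operators $A_0,A_1$ on $\HH$, a continuous function $f:[0,T]\to\HH$, and nonempty convex sets $C(t)\subset\HH$. A \emph{solution} is an absolutely continuous function $u:[0,T]\to\HH$ such that
\begin{equation}\label{P}\tag{P}
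\begin{cases}
A_1\dot u(t)+A_0u(t)-f(t)\in-\mathcal N_{C(t)}(\dot u(t))\quad\text{a.e. }t\in[0,T],\\
u(0)=u_0.
\end{cases}
\end{equation}
Here $\mathcal N$ denotes the normal cone of convex analysis. The set of solutions is written $\Sol$.

Existence was proved in~\cite{AHT} for bounded, continuously moving closed convex sets in a separable space. Adly and Le~\cite{AL} allowed unbounded sets when $A_1$ is semicoercive. The continuity requirement on $C$ was relaxed by Vilches and Nguyen~\cite{VN} and, for $A_0=0$, by Adly, Thieu and Yen~\cite{ATY}. Uniqueness is known when $A_0$ is coercive~\cite{AHT} and when $A_1$ is coercive~\cite{ATY}.

The work closest to ours is that of Thieu~\cite{Thieu}. Theorems~3.1 and~3.2 of that paper show that the solution depends Lipschitz continuously on $u_0$ in the uniform norm, with the respective moduli
\begin{equation}\label{old}
\sqrt{\frac{\|A_0\|}{\alpha_0}}\qquad\text{and}\qquad 1+\sqrt{\frac{T\|A_0\|}{2\alpha_1}},
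\end{equation}
if $A_0$ is coercive with modulus $\alpha_0$ or $A_1$ is coercive with modulus $\alpha_1$. The same paper gives three sufficient conditions for the boundedness of $\Sol$. It shows that, for closed constraint sets, $\Sol$ is closed in $W^{1,1}$ but need not be closed in the uniform norm. It also gives an outer estimate for $\Sol$ and proves convexity in two cases: $A_0=0$, or $A_1=0$ and $f(t)\perp\ker A_0$. Two questions are left open there: is the outer estimate always an equality, and can the solution set be nonconvex? We know of no later improvement of these results.

The purpose of this paper is to give these statements their sharp form. We prove that Lipschitz dependence holds for all $C$ and $f$ if and only if $A_0+A_1$ is coercive, or $A_0=0$ and $A_1$ is injective. For any other pair, even continuous dependence fails for some fixed bounded set $C$ and constant $f$. The two moduli in~\eqref{old} are then replaced by a single optimal one. Next, we describe $\Sol$ exactly and answer both questions in the negative. The description leads to characterizations of boundedness and of closedness in the uniform norm, which need no regularity of $C$ in time. In particular, closedness allows the velocities to be unbounded in $L^1$ near countably many instants, but not near uncountably many.

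Several of our tools come from earlier work. The basic energy inequality is the one used in~\cite{AHT,Thieu}. The formula for $\Sol$ is a time-dependent analogue of Mangasarian's description~\cite{Man} of the solution set of a convex program. It represents $\Sol$ by the primitives of a decomposable set, so that arguments of Hiai and Umegaki~\cite{HU} and Uhl~\cite{Uhl} apply. Related closure questions were studied by Olech~\cite{Ole} for the weak$^*$ topology of measures, and by Papageorgiou~\cite{Pap} and Satco~\cite{Sat} for uniform convergence of primitives.

Section~\ref{sec:pre} contains three lemmas, and Section~\ref{sec:sens} treats the dependence on the initial value. Convexity, boundedness and closedness are the subjects of Sections~\ref{sec:conv}, \ref{sec:bdd} and~\ref{sec:closed}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The space $\HH\ne\{0\}$ need not be separable. We write $\CC$, $L^p$ and $W^{1,1}$ for the usual spaces of $\HH$-valued functions on $[0,T]$, and identify $W^{1,1}$ with the space of absolutely continuous functions. Vector integrals are Bochner integrals. For $\varphi\in L^1$ we put $(\II\varphi)(t)=\int_0^t\varphi(s)\,ds$. An operator $A$ is \emph{coercive} if $\inf_{\|x\|=1}\ip{Ax}{x}>0$, and this infimum is its \emph{modulus of coercivity}. If $A$ is symmetric and positive semidefinite, then $\ip{Ax}{x}=0$ implies $Ax=0$. Hence
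\[
\HH_0:=\ker A_0\cap\ker A_1=\ker(A_0+A_1).
\]

The following assumptions carry the same labels as in~\cite{Thieu}.
\begin{description}
\item[Assumption (H1a).] Every set $C(t)$ is nonempty and convex.
\item[Assumption (H1).] In addition to (H1a), every set $C(t)$ is closed.
\item[Assumption (H2a).] For some continuous function $\zeta:[0,T]\to\R$, the Hausdorff distance between $C(s)$ and $C(t)$ is at most $|\zeta(s)-\zeta(t)|$ for all $s,t$.
\item[Assumption (H3c).] For some $c_1,c_2>0$, one has $\ip{A_1x}{x}\ge c_1\|x\|^2-c_2$ whenever $t\in[0,T]$ and $x\in C(t)$.
\end{description}
We do not require $u_0\in C(0)$. The inclusion in~\eqref{P} means that
\begin{equation}\label{VI}
\dot u(t)\in C(t),\qquad \ip{A_1\dot u(t)+A_0u(t)-f(t)}{z-\dot u(t)}\ge0\quad\forall z\in C(t).
\end{equation}

\begin{definition}
A function $w\in W^{1,1}$ is \emph{admissible} if $\ip{A_1\dot w+A_0w}{\dot w}\le0$ almost everywhere.
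\end{definition}

\begin{lemma}\label{lem:adm}
Under {\rm(H1a)}, the difference of two solutions of~\eqref{P}, with any initial values, is admissible. Conversely, if $w$ is admissible, then $w$ and $0$ are solutions for $f=0$ and some $C$ satisfying {\rm(H1)}. Every admissible $w$ satisfies
\begin{equation}\label{energy}
\ip{A_0w(t)}{w(t)}+2\int_0^t\ip{A_1\dot w}{\dot w}\,ds\le\ip{A_0w(0)}{w(0)}\quad\forall t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
For the first assertion, test~\eqref{VI} for each solution with the velocity of the other, and add. For the second, let $C(t)$ be the segment $[0,\dot w(t)]$, with $C(t)=\{0\}$ where $\dot w(t)$ does not exist. Then~\eqref{VI} holds a.e.\ for both $w$ and $0$. Integrating the inequality that defines admissibility gives~\eqref{energy}.
\end{proof}

A set $\mathcal G$ of integrable functions is \emph{decomposable} if $\mathbf 1_EG_1+(1-\mathbf 1_E)G_2\in\mathcal G$ for all $G_1,G_2\in\mathcal G$ and all measurable sets $E$. The next two lemmas are classical (compare~\cite{HU,Uhl}). We include their short proofs.

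\begin{lemma}\label{lem:maj}
Let $U$ be a bounded interval and let $\mathcal G\subset L^1(U,\R)$ be nonempty and decomposable, with $c:=\sup_{G\in\mathcal G}\int_UG<\infty$. Then there is $g\in L^1(U,\R)$ such that each $G\in\mathcal G$ satisfies $G\le g$ a.e.
\end{lemma}

\begin{proof}
The set $\mathcal G$ is closed under finite maxima, so it contains a nondecreasing sequence $\{G_n\}$ with $\int_U G_n\to c$. Its limit $g$ has integral $c$. For $G\in\mathcal G$ we have $\int_U\max\{G,g\}=\lim_n\int_U\max\{G,G_n\}\le c$. Hence $G\le g$ a.e.
\end{proof}

\begin{lemma}\label{lem:uhl}
If $X$ is a Banach space and $\mathcal G\subset L^1([0,T],X)$ is decomposable, then the set $\{\int_0^TG\mid G\in\mathcal G\}$ has convex closure.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $2n$ equal intervals, and let $E_n$ be the union of every second one. Then $\int_{E_n}G\to\frac12\int_0^TG$ for continuous $G$, and by density for all integrable $G$. Thus the integral of $\mathbf 1_{E_n}G_1+(1-\mathbf 1_{E_n})G_2$ tends to $\frac12\int_0^T(G_1+G_2)$. The closure in question is therefore midpoint convex, hence convex.
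\end{proof}

We also use the following consequence of weak compactness and Mazur's lemma. If $\{x_n\}$ is bounded in $L^2(U,\HH)$, then there are $z_n\in\operatorname{conv}\{x_m\mid m\ge n\}$ which converge in norm and almost everywhere.

\section{Sharp Sensitivity with respect to the Initial Value}\label{sec:sens}

Let $L=L(A_0,A_1,T)$ be the smallest constant such that
\[
\|u-v\|_{\CC}\le L\|u(0)-v(0)\|
\]
for all $C$ satisfying (H1a), all continuous $f$, and all corresponding solutions $u,v$. We put $L=\infty$ if no such constant exists. By Lemma~\ref{lem:adm}, $L$ is the best constant in the inequality $\|w\|_{\CC}\le L\|w(0)\|$ for admissible $w$. Constant functions are admissible, so $L\ge1$.

Our first theorem decides when $L$ is finite and determines it up to a factor of five.

\begin{theorem}\label{thm:iff}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $A_0+A_1$ is coercive, or $A_0=0$ and $A_1$ is injective.
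\item[\rm(b)] $L<\infty$.
\item[\rm(c)] Whenever $C(t)\equiv C$ is bounded, closed and convex and $f$ is constant, any solutions $u_n,u$ with $u_n(0)\to u(0)$ satisfy $\|u_n-u\|_{\CC}\to0$.
\end{itemize}
Moreover, if $A_0+A_1$ is coercive, $B:=A_0+\frac2TA_1$ and $\kappa:=\|B^{-1/2}\|\,\|B^{-1/2}A_0\|$, then
\begin{equation}\label{twosided}
\max\{1,\kappa/2\}\le L\le1+2\kappa.
\end{equation}
\end{theorem}

\begin{proof}
We begin with~\eqref{twosided}; note that $B$ is coercive. Let $w$ be admissible, $x=w(0)$ and $z=w(t)-x$. The Cauchy--Schwarz inequality gives $\ip{A_1z}{z}\le T\int_0^t\ip{A_1\dot w}{\dot w}\,ds$. So~\eqref{energy} yields
\[
\|B^{1/2}z\|^2\le-2\ip{A_0x}{z}\le2\|B^{-1/2}A_0x\|\,\|B^{1/2}z\|.
\]
Hence $\|z\|\le2\kappa\|x\|$, which proves the upper bound.

For the lower bound, take unit vectors $x,e$ and put
\[
y=B^{-1/2}A_0x,\qquad z_\pm=\tfrac12B^{-1/2}(-y\pm\|y\|e),\qquad w_\pm(t)=x+\tfrac tTz_\pm .
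\]
Then $T\ip{A_1\dot w_\pm+A_0w_\pm}{\dot w_\pm}\le\ip{Bz_\pm}{z_\pm}+\ip{A_0x}{z_\pm}=0$, so $w_\pm$ are admissible. Therefore
\[
2L\ge\|w_+(T)-w_-(T)\|=\|B^{-1/2}A_0x\|\,\|B^{-1/2}e\|.
\]
Taking the supremum over $x$ and $e$ gives $2L\ge\kappa$.

If $A_0=0$ and $A_1$ is injective, every admissible function is constant and $L=1$. Thus (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. If $\HH_0$ contains a vector $d\neq0$, take $C=[0,d]$ and $f=0$. Both $0$ and $t\mapsto td$ are solutions starting at $0$, so (c) fails. In the remaining case, $A_0\ne0$ and $A:=A_0+A_1$ is injective but not coercive. Choose $x$ with $\ip{A_0x}{x}=1$, and put
\[
M_t=A_1+tA_0,\qquad \gamma(t)=\ip{M_tx}{x},\qquad K=8(1+\gamma(T)),\qquad\delta_n=2^{-n}.
\]

There are unit vectors $z_k$ with $\ip{Az_k}{z_k}\to0$, and hence $Az_k\to0$. As $A$ has dense range, $z_k\to0$ weakly. The projections of $z_k$ onto any finite-dimensional subspace thus tend to zero in norm. Subtracting these projections and normalizing, we can choose inductively unit vectors $e_n$, $n\ge1$, such that $\ip{M_Te_n}{e_n}\le\delta_n^2$ and $e_n$ is orthogonal to $y$, $A_0y$ and $A_1y$ for every $y\in\{x,e_1,\dots,e_{n-1}\}$. Define
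\[
d_n=e_n-\delta_nx,\qquad C=\overline{\operatorname{conv}}\,\{0,Kx,d_1,d_2,\dots\},\qquad f=-\frac K2\sum_{m\ge1}\delta_m^2e_m .
\]
The set $C$ is bounded. Since $\ip{f}{z}\le0$ on $C$, the function $u=0$ is a solution.

We claim that $u_n(t)=K\delta_nx+td_n$ is also a solution. Fix $t$ and put
\[
G=A_1\dot u_n(t)+A_0u_n(t)-f=M_td_n+K\delta_nA_0x-f.
\]
By the orthogonality relations,
\[
\ip{G}{d_m}=\gamma(t)\delta_n\delta_m+\ip{M_te_n}{e_m}+\frac K2\big[(\delta_m-\delta_n)^2-\delta_n^2\big].
\]
For $m=n$ this is at most $(\gamma(T)+1-K/2)\delta_n^2=-\frac38K\delta_n^2$. For $m\ne n$ it is at least $-\frac38K\delta_n^2$, because $\ip{M_te_n}{e_m}=0$ and $|\delta_m-\delta_n|\ge\delta_n/2$. Also $\ip{G}{x}=(K-\gamma(t))\delta_n>0$. Hence $d_n$ minimizes $\ip{G}{\cdot}$ over $C$, which is~\eqref{VI}. Finally, $u_n(0)\to0$, whereas $\|u_n(T)\|\ge\ip{u_n(T)}{e_n}=T$. So (c) fails.
\end{proof}

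Condition (a) covers pairs in which neither operator is even injective, such as two complementary orthogonal projections. In the counterexamples just constructed, all initial values belong to $C$, as is required in~\cite{Thieu}.

We now seek the best modulus in terms of the quantities appearing in~\eqref{old}. For $0\le a\le b$, put $V(q)=(b-q)(q-a)$. For $h>0$, define $\psi_h(a)=\psi_h(b)=0$ and
\begin{equation}\label{psi}
\psi_h(q)=\frac1{q^2}\max\left\{0,\;q+2h-2\sqrt{h(h+q)\Big(1+\frac{q^2}{V(q)}\Big)}\right\},\qquad a<q<b.
\end{equation}
For $\tau>0$, set
\begin{equation}\label{Lambda}
\Phi(h)=\frac12\int_a^b\psi_h(q)\,dq,\qquad \Lambda(a,b,\tau)=\inf_{h>0}\exp\big(h\tau+\Phi(h)\big).
\end{equation}
In particular, $\Lambda(a,a,\tau)=1$. Proposition~\ref{prop:explicit} below evaluates $\Lambda(0,b,\tau)$ and compares $\Lambda$ with~\eqref{old}.

\begin{theorem}\label{thm:exact}
Let $A_1$ be coercive with modulus $\alpha_1$, and let $\alpha_0=\inf_{\|x\|=1}\ip{A_0x}{x}\ge0$. Then
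\[
L(A_0,A_1,T)\le\Lambda\big(\alpha_0,\|A_0\|,T/\alpha_1\big).
\]
If $A_1=\alpha_1\Id$, equality holds for every $A_0$ and every $T$.
\end{theorem}

\begin{proof}
Write $A=A_0$, $a=\alpha_0$, $b=\|A_0\|$ and $\tau=T/\alpha_1$. After the change of time $t=\alpha_1s$, an admissible function satisfies
\begin{equation}\label{ball}
\|\dot w\|^2+\ip{Aw}{\dot w}\le0\quad\text{a.e. on }[0,\tau].
\end{equation}
For $A_1=\alpha_1\Id$, this is equivalent to admissibility. If $a=b$, then $A=a\,\Id$ and~\eqref{ball} makes $\|w\|$ nonincreasing, so $L=1$. From now on, let $a<b$.

\emph{Step 1: the function $\psi_h$.} For $a<q<b$, the number $\psi_h(q)$ is the positive part of the smaller root $\psi$ of the quadratic equation
\begin{equation}\label{quadratic}
V(q)\big[(1-\psi q)^2-4h\psi\big]=4h(h+q).
\end{equation}
The larger root is positive. Looking at the product of the roots, we see that the smaller one has the sign of
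\[
V(q)-4h(h+q)=-q^2+(a+b-4h)q-ab-4h^2 .
\]
This polynomial in $q$ has discriminant $(b-a)^2-8h(a+b)$. Put $h_*=\frac{(b-a)^2}{8(a+b)}$. For $h\ge h_*$ we get $\psi_h=0$. For $0<h\le h_*$, the polynomial has positive roots $q_-\le q_+$, which lie in $(a,b)$ because $V(q_\pm)=4h(h+q_\pm)>0$. They depend continuously on $h$, coincide for $h=h_*$, and tend to $a$ and $b$ as $h\to0$. The function $\psi_h$ solves~\eqref{quadratic} on $[q_-,q_+]$ and vanishes outside $(q_-,q_+)$. In particular, it is Lipschitz on $[a,b]$.

\emph{Step 2: the upper bound.} Let $w$ satisfy~\eqref{ball}. Then $\|\dot w\|\le b\|w\|$, so by Gronwall's inequality $w$ vanishes either everywhere or nowhere. In the second case, put
\[
e=\frac w{\|w\|},\qquad \nu=\frac{\dot w}{\|w\|},\qquad q=\ip{Ae}{e},\qquad m=Ae-qe,\qquad\mu=\|m\|^2 .
\]
Then $m\perp e$, $\frac{d}{ds}\ln\|w\|=\ip{e}{\nu}$ and $\dot q=2\ip{m}{\nu}$. Since $(b\,\Id-A)(A-a\,\Id)$ is positive semidefinite, we have $\mu\le V(q)$; this is the variance bound of Bhatia and Davis~\cite{BD}.

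Inequality~\eqref{ball} says that $\nu$ lies in the closed ball with center $-Ae/2$ and radius $\|Ae\|/2$. So, for $\psi=\psi_h(q)$,
\begin{equation}\label{support}
\ip{e+\psi m}{\nu}\le\frac12\Big[\sqrt{(1+\psi^2\mu)(q^2+\mu)}-(q+\psi\mu)\Big].
\end{equation}
Because $(1+\psi^2\mu)(q^2+\mu)-(q+\psi\mu)^2=\mu(1-\psi q)^2$, the right-hand side of~\eqref{support} is at most $h$ if and only if
\begin{equation}\label{test}
\mu\big[(1-\psi q)^2-4h\psi\big]\le4h(h+q),
\end{equation}
and it equals $h$ if and only if~\eqref{test} is an equality. If $\psi>0$, then~\eqref{test} follows from~\eqref{quadratic} and $\mu\le V(q)$. If $\psi=0$, it follows from $\mu\le V(q)\le4h(h+q)$. We conclude that
\begin{equation}\label{calib}
\frac{d}{ds}\ln\|w\|+\frac12\psi_h(q)\dot q\le h\quad\text{a.e.}
\end{equation}
Integration gives, for all $s\in[0,\tau]$ and $h>0$,
\[
\ln\frac{\|w(s)\|}{\|w(0)\|}\le hs+\frac12\int_{q(s)}^{q(0)}\psi_h\le h\tau+\Phi(h).
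\]
Thus $L\le\Lambda(a,b,\tau)$.

\emph{Step 3: an extremal curve in the plane.} Suppose that $\HH=\R^2$ and $A=\operatorname{diag}(a,b)$. Then $\mu=V(q)$ for every unit vector $e$. Fix $h\in(0,h_*]$ and consider the differential equation
\[
\dot w=\frac{\|w\|}2\left(\|Ae\|\,\frac{e+\psi_h(q)m}{\|e+\psi_h(q)m\|}-Ae\right)
\]
with an initial vector for which $q=q_+$. The right-hand side is locally Lipschitz on $\R^2\setminus\{0\}$ and has norm at most $b\|w\|$. Hence there is a global, nonvanishing, continuously differentiable solution. It satisfies~\eqref{ball} and~\eqref{support} with equality. As long as $q\in[q_-,q_+]$, it also satisfies~\eqref{test} and~\eqref{calib} with equality.

On this range put $R=\sqrt{q^2+V}$ and $S=\sqrt{1+\psi_h^2V}$, so that $RS=2h+q+\psi_hV$. Using~\eqref{psi}, we obtain
\[
\dot q=V\Big(\frac{R\psi_h}S-1\Big)=\frac{V\,(q^2\psi_h-q-2h)}{RS}=-\frac{2\sqrt{h(h+q)V}}S<0 .
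\]
So $q$ decreases from $q_+$ to $q_-$ in the time
\[
\tau_h=\int_{q_-}^{q_+}\frac{\sqrt{1+\psi_h(q)^2V(q)}}{2\sqrt{h(h+q)V(q)}}\,dq\ \ge\ \frac{q_+-q_-}{(b-a)\sqrt{h(h+b)}} .
\]
By Step~1, $\tau_h$ is continuous on $(0,h_*]$, vanishes at $h_*$, and tends to infinity as $h\to0$. Choose $h$ with $\tau_h=\tau$. Integrating the equality in~\eqref{calib} gives
\[
\frac{\|w(\tau)\|}{\|w(0)\|}=\exp\big(h\tau+\Phi(h)\big)\ge\Lambda(a,b,\tau).
\]

\emph{Step 4: an arbitrary operator $A_0$.} Let $w$ be the curve of Step~3. Its derivative does not vanish on $[0,\tau]$, because $\dot q<0$. For $\sigma\in(0,1)$, the curve $w_\sigma(s)=w(\sigma s)$ therefore satisfies
\[
\|\dot w_\sigma(s)\|^2+\ip{\operatorname{diag}(a,b)w_\sigma(s)}{\dot w_\sigma(s)}=(\sigma^2-\sigma)\|\dot w(\sigma s)\|^2\le-c_\sigma<0
\]
on $[0,\tau]$. Both $a$ and $b$ belong to the spectrum of $A_0$. For $0<\varepsilon<(b-a)/2$, pick unit vectors in the spectral subspaces of $A_0$ for $[a,a+\varepsilon]$ and $[b-\varepsilon,b]$. They are orthogonal, and we use them to identify $\R^2$ with a plane in $\HH$. The compression of $A_0$ to this plane differs from $\operatorname{diag}(a,b)$ by at most $\varepsilon$ in norm. Hence $w_\sigma$ satisfies~\eqref{ball} with $A=A_0$ when $\varepsilon$ is small. If $A_1=\alpha_1\Id$, it follows that $L\ge\|w(\sigma\tau)\|/\|w(0)\|$. Letting $\sigma\to1$ finishes the proof.
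\end{proof}

\begin{remark}
In~\cite{Thieu}, the initial values are taken from $C(0)$, and~\eqref{P} is assumed solvable for all of them. Theorem~\ref{thm:exact} remains optimal in that setting. Indeed, the extremal data have $f=0$ and a continuously moving segment $C(t)$. Then~\eqref{P} is the equation $\dot u=\operatorname{proj}_{C(t)}(-A_0u/\alpha_1)$, which is solvable for every initial value. Replacing the single set $C(0)$ by a large ball does not change the solutions.
\end{remark}

\begin{proposition}\label{prop:explicit}
Let $0\le a<b$ and $\tau>0$.
\begin{itemize}
\item[\rm(a)] One has
\[
\Lambda(0,b,\tau)=\sqrt{\frac{r(r+2)}{2r+1}},
\]
where $r>1$ is the unique solution of $\displaystyle r-\frac1r+\frac12\ln\frac{r(2r+1)}{r+2}=b\tau$.
\item[\rm(b)] $\Lambda(a,b,\tau)<\sqrt{1+b\tau/2}$ and $\Lambda(a,b,\tau)\le\exp\big(\frac{(b-a)^2\tau}{8(a+b)}\big)$.
\item[\rm(c)] If $a>0$, then $\Lambda(a,b,\tau)<\sqrt{b/a}$, and $\Lambda(a,b,\tau)\to\sqrt{b/a}$ as $\tau\to\infty$.
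\end{itemize}
\end{proposition}

\begin{proof}
(a) Rescaling $q$ and $h$ shows that $\Lambda(0,b,\tau)=\Lambda(0,1,b\tau)$, so let $a=0$ and $b=1$. In~\eqref{Lambda} it suffices to take $h\le h_*=1/8$, that is, $h=h(r)=\frac{r}{2(r+1)^2}$ with $r\ge1$. Substitute $q=\frac{h(s^2-1)}{1+hs^2}$ with $s>1$. The square root in~\eqref{psi} then equals $hs$. The points $q_-=2h/r$ and $q_+=2hr$ correspond to $s=1+1/r$ and $s=1+r$. Between them,
\[
\psi_h\,dq=\frac{dq}q-\frac{4(1+h)s\,ds}{(s-1)(s+1)^2}
=d\left[\ln q-(1+h)\Big(\ln\frac{s-1}{s+1}-\frac2{s+1}\Big)\right].
\]
Put $\ell(r)=\frac12\ln\frac{r(2r+1)}{r+2}$. Since $1+h=\frac{(2r+1)(r+2)}{2(r+1)^2}$, we find
\[
\Phi(h)=\ln r-(1+h)\ell(r)-\frac{r-1}{2(r+1)}.
\]
With $\theta(r)=r-1/r+\ell(r)$ and $\lambda(r)=\ln r-\ell(r)$, this gives
\begin{equation}\label{legendre}
h\tau+\Phi(h)=\lambda(r)+h(r)\big(\tau-\theta(r)\big).
\end{equation}
Differentiation shows that
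\[
\lambda'(r)=\frac{r^2+r+1}{r(2r+1)(r+2)}=h(r)\theta'(r).
\]
Thus $\theta$ increases strictly from $0$ to $\infty$, and the derivative of~\eqref{legendre} in $r$ is $h'(r)(\tau-\theta(r))$. As $h'(r)<0$ for $r>1$, the minimum is attained where $\theta(r)=\tau$. Its value is $\lambda(r)=\frac12\ln\frac{r(r+2)}{2r+1}$.

(b) Replacing $a$ by $0$ does not decrease $V$ or $\psi_h$. Hence, by (a),
\[
\Lambda(a,b,\tau)^2\le\Lambda(0,b,\tau)^2=1+\frac{r^2-1}{2r+1}<1+\frac12\Big(r-\frac1r\Big)\le1+\frac{b\tau}2 .
\]
The second estimate follows by taking $h=h_*$ in~\eqref{Lambda}.

(c) Along the extremal curve of Step~3, $\ip{Aw}{w}$ decreases strictly. So $a\|w(\tau)\|^2<b\|w(0)\|^2$, which gives the strict inequality. For every $\eta>0$ we have $\ln\Lambda(a,b,\tau)\ge\min\{\eta\tau,\inf_{0<h<\eta}\Phi(h)\}$. Moreover, $0\le\psi_h(q)\le1/q$ and $\psi_h(q)\to1/q$ on $(a,b)$ as $h\to0$, so that $\Phi(h)\to\frac12\ln(b/a)$. Letting $\tau\to\infty$ and then $\eta\to0$ proves the limit.
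\end{proof}

\begin{remark}
By (b), the second modulus in~\eqref{old} is never optimal when $A_0\ne0$. For small $T$ it exceeds $1$ by a term of order $\sqrt T$, while the optimal modulus is $1+O(T)$. By (c), the first modulus in~\eqref{old} is the limit of ours as $T/\alpha_1\to\infty$. It is therefore the best bound that does not involve $A_1$, but it is strictly improved whenever $A_1$ is coercive and $\alpha_0<\|A_0\|$.
\end{remark}

\section{Convexity of the Solution Set}\label{sec:conv}

For the rest of the paper, suppose that (H1a) holds and $\Sol\ne\emptyset$. (An empty solution set is convex, bounded and closed.) Fix $u\in\Sol$, and define for almost every $t$
\begin{equation}\label{Dt}
D(t)=\{d\in\HH_0\mid \dot u(t)+d\in C(t),\ \ip{f(t)}{d}=0\}.
\end{equation}
Each $D(t)$ is convex and contains $0$, and it is closed under (H1). Consequently,
\[
\DD=\{\varphi\in L^1\mid\varphi(t)\in D(t)\text{ a.e.}\}
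\]
is convex, decomposable, and stable under multiplication by measurable functions with values in $[0,1]$.

\begin{theorem}\label{thm:formula}
One has $\Sol=u+\II\DD$. In particular, $\Sol$ is convex.
\end{theorem}

\begin{proof}
Put $\xi=f-A_1\dot u-A_0u$. By the symmetry of $A_0$ and $A_1$,
\begin{equation}\label{xi}
\ip{\xi(t)}{d}=\ip{f(t)}{d}\quad\forall d\in\HH_0 .
\end{equation}

Let $v\in\Sol$ and $w=v-u$. Since $w(0)=0$, inequality~\eqref{energy} gives $A_0w=0$ everywhere and $A_1\dot w=0$ a.e. Differentiating the first identity, we get $\dot w\in\HH_0$ a.e. These identities also show that $f-A_1\dot v-A_0v=\xi$. Hence $\xi(t)$ is normal to $C(t)$ at both $\dot u(t)$ and $\dot v(t)$, which forces $\ip{\xi(t)}{\dot w(t)}=0$. By~\eqref{xi}, $\dot w\in\DD$.

Conversely, let $\varphi\in\DD$ and $v=u+\II\varphi$. Both $\varphi$ and $\II\varphi$ take values in the closed subspace $\HH_0$, so $f-A_1\dot v-A_0v=\xi$. For almost every $t$ we have $\dot v(t)\in C(t)$ and, by~\eqref{xi},
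\[
\ip{\xi(t)}{z-\dot v(t)}=\ip{\xi(t)}{z-\dot u(t)}\le0\quad\forall z\in C(t).
\]
Thus $v\in\Sol$.
\end{proof}

This answers Question~2 of~\cite{Thieu}: the solution set is never nonconvex. Question~1 concerns the outer estimate $\Sol\subset u+\mathcal K$ of~\cite[Theorem~6.2]{Thieu}, where $\mathcal K$ consists of all $y\in W^{1,1}$ with $y(0)=0$ and $\dot y(t)\in(C(t)-\dot u(t))\cap\ker A_0$ a.e. Equality is proved there when $A_1=0$ and $f(t)\perp\ker A_0$. Although convexity needs neither hypothesis, the equality can fail if either is dropped.

\begin{example}
Let $\HH=\R$, $A_0=0$, $u_0=0$ and $C(t)=[-1,1]$. Then $u+\mathcal K$ consists of all $1$-Lipschitz functions vanishing at $0$. If $A_1=1$ and $f=0$, the only solution is $u=0$. If $A_1=0$ and $f=1$, the only solution is $u(t)=t$.
\end{example}

\section{Boundedness of the Solution Set}\label{sec:bdd}

Both boundedness and closedness depend on the instants near which the velocities of solutions can be large.

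\begin{definition}
A point $t\in[0,T]$ is \emph{singular} if $\sup_{\varphi\in\DD}\int_U\|\varphi\|=\infty$ for every relatively open interval $U\subset[0,T]$ containing $t$. We denote the set of singular points by $\Sigma$.
\end{definition}

The set $\Sigma$ is compact. It does not depend on $u$, since by Theorem~\ref{thm:formula} the supremum may be replaced by $\sup_{v\in\Sol}\int_U\|\dot v\|$. If $J$ is a compact interval in $[0,T]\setminus\Sigma$, a finite covering and Lemma~\ref{lem:maj} provide $k\in L^1(J,\R)$ such that
\begin{equation}\label{dom}
\|\varphi\|\le k\quad\text{a.e. on }J,\quad\text{for each }\varphi\in\DD .
\end{equation}

\begin{theorem}\label{thm:bdd}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\Sol$ is bounded in $W^{1,1}$.
\item[\rm(b)] $\Sigma=\emptyset$.
\item[\rm(c)] Condition~\eqref{dom} holds on $J=[0,T]$ for some integrable function $k$.
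\end{itemize}
They imply that $\Sol$ is bounded in $\CC$, and the converse holds if $\dim\HH_0<\infty$. They are satisfied whenever, for some $c\ge0$ and some integrable function $k_0$,
\begin{equation}\label{growth}
\|x\|\le k_0(t)+c\big(\|(A_0+A_1)x\|+|\ip{f(t)}{x}|\big)\quad\text{for a.e. }t\text{ and all }x\in C(t).
\end{equation}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and we have just seen that (b) implies (c). By Theorem~\ref{thm:formula}, (c) gives boundedness in both $W^{1,1}$ and $\CC$.

Suppose that $\dim\HH_0<\infty$ and $\|\II\varphi\|_{\CC}\le M$ for all $\varphi\in\DD$. Let $e$ be a unit vector. Restricting $\varphi\in\DD$ to the sets where $\ip{e}{\varphi}$ is positive or negative, we get $\int_0^T|\ip{e}{\varphi}|\le2M$. Summing over an orthonormal basis of $\HH_0$ yields $\|\varphi\|_{L^1}\le2M\dim\HH_0$, and hence (a).

Finally, apply~\eqref{growth} to $x=\dot u(t)+d$ with $d\in D(t)$. By~\eqref{Dt}, the right-hand side does not depend on $d$, and it is integrable in $t$. This proves (c).
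\end{proof}

\begin{remark}
Condition~\eqref{growth} covers the three boundedness results~\cite[Theorems~4.2, 4.4 and~4.5]{Thieu}. Indeed, (H3c) implies $\|x\|\le\sqrt{c_2/c_1}+\|(A_0+A_1)x\|/c_1$ on $C(t)$. So the Lipschitz-like property of $C$ assumed in the third result is superfluous. The first two results assume (H2a), together with the boundedness of $C(0)$ or the inequality of (H3c) on $C(0)$. In both cases $\|x\|\le c(1+\|(A_0+A_1)x\|)$ on $C(0)$ for some $c$. By (H2a), this extends to all sets $C(t)$ with a larger constant.
\end{remark}

\section{Closedness of the Solution Set}\label{sec:closed}

Proposition~5.1 of~\cite{Thieu} shows that a uniform limit of solutions need not be a solution. The next theorem says exactly when this cannot happen. By a \emph{step function} we mean a function that is constant on each open interval of a finite partition of $[0,T]$.

\begin{theorem}\label{thm:closed}
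Under {\rm(H1)}, the set $\Sol$ is closed in $\CC$ if and only if both of the following conditions hold.
\begin{itemize}
\item[\rm(i)] There are a step function $p:[0,T]\to\HH$ and an integrable function $g\ge0$ such that each $\varphi\in\DD$ satisfies
\begin{equation}\label{cone}
\|\varphi(t)\|\le g(t)+\ip{p(t)}{\varphi(t)}\quad\text{a.e.}
\end{equation}
\item[\rm(ii)] The set $\Sigma$ is at most countable.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:formula}, we may replace $\Sol$ by the convex set $Y=\II\DD$. For an interval $U$, let $\DD_U$ be the set of functions in $\DD$ that vanish outside $U$.

\emph{Step 1: sufficiency.} Assume (i) and (ii). Let $\varphi_n\in\DD$ and suppose that $y_n=\II\varphi_n\to y$ uniformly. The integral $\int_0^T\ip{p}{\varphi_n}$ is a finite sum of scalar products of fixed vectors with increments of $y_n$, so it is bounded in $n$. By~\eqref{cone}, $\{\varphi_n\}$ is bounded in $L^1$. Hence $y$ has bounded variation.

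Let $J\subset[0,T]\setminus\Sigma$ be a compact interval, and take $k$ as in~\eqref{dom}. The sequence $\varphi_n/(1+k)$ is bounded in $L^2(J,\HH)$. So suitable convex combinations of the functions $\varphi_m$, $m\ge n$, converge a.e.\ on $J$ to a function $\varphi$. By dominated convergence they also converge in $L^1(J,\HH)$. Therefore $y(t)-y(s)=\int_s^t\varphi$ for $s,t\in J$. Since $D(t)$ is closed and convex, $\varphi(t)\in D(t)$ a.e.\ on $J$.

Thus $y$ is locally absolutely continuous off the null set $\Sigma$, with $\dot y(t)\in D(t)$ a.e. The integral of $\|\dot y\|$ is at most the variation of $y$, so $\dot y\in\DD$. The continuous function $y-\II\dot y$ is constant on each component of $[0,T]\setminus\Sigma$. By (ii), its range is at most countable. Being connected and containing $0$, the range is $\{0\}$. Hence $y\in Y$.

In the remaining steps, $Y$ is assumed to be closed.

\emph{Step 2: a one-sided estimate.} We claim that for each $t_0\in[0,T)$ there are an interval $U=(t_0,t_0+\delta)\subset[0,T]$ and $M>0$ such that
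\begin{equation}\label{oneside}
\|\varphi\|_{L^1}\le M\Big(1+\Big\|\int_0^T\varphi\Big\|\Big)\quad\forall\varphi\in\DD_U .
\end{equation}
Suppose not, and put $\delta_1=T-t_0$. Given $\delta_k$, some $\varphi\in\DD_{(t_0,t_0+\delta_k)}$ violates~\eqref{oneside} with $M=2^k$. It still does so after restriction to $U_k=(t_0+\delta_{k+1},t_0+\delta_k)$, provided that $\delta_{k+1}\in(0,\delta_k)$ is small. Dividing by the $L^1$ norm, which exceeds $1$, we obtain
\[
\varphi_k\in\DD_{U_k},\qquad\|\varphi_k\|_{L^1}=1,\qquad\Big\|\int_0^T\varphi_k\Big\|\le2^{-k}.
\]
The intervals $U_k$ are disjoint, so the partial sums of $\sum_kk^{-1}\II\varphi_k$ belong to $Y$. For $t\notin U_k$ we have $\|\II\varphi_k(t)\|\le2^{-k}$. It follows that
\[
\Big\|\sum_{k=m}^nk^{-1}\II\varphi_k\Big\|_{\CC}\le\frac1m+2^{1-m}.
\]
So the series converges uniformly, and its sum lies in $Y$. But the sum has variation $1/k$ on $U_k$, and therefore infinite total variation. This contradiction proves the claim. The same argument applies to intervals $(t_0-\delta,t_0)$ with $t_0\in(0,T]$.

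\emph{Step 3: necessity of {\rm(i)}.} Let $U$ satisfy~\eqref{oneside}. By Lemma~\ref{lem:uhl}, the closure $Z$ of
\[
\Big\{\Big(\int_0^T\varphi,\ \int_0^T\|\varphi\|\Big)\ \Big|\ \varphi\in\DD_U\Big\}\subset\HH\times\R
\]
is convex. It is disjoint from the open convex set $O=\{(x,s)\mid s>M(1+\|x\|)\}$. By the separation theorem, there are $(p_U,\lambda)\ne0$ and $c\in\R$ such that $\lambda s-\ip{p_U}{x}$ is at most $c$ on $Z$ and at least $c$ on $O$. Letting $s\to\infty$ in $O$ shows that $\lambda\ge0$. If $\lambda=0$, then $p_U=0$ because $O$ projects onto $\HH$, which is impossible. So we may take $\lambda=1$, and then
\[
\int_U\big(\|\varphi\|-\ip{p_U}{\varphi}\big)\le c\quad\forall\varphi\in\DD .
\]
Lemma~\ref{lem:maj} now gives~\eqref{cone} on $U$, with $p=p_U$ and an integrable function $g_U\ge0$. By compactness, finitely many of the intervals from Step~2 cover $[0,T]$ up to a finite set. Piecing together the corresponding $p_U$ and $g_U$ proves (i).

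\emph{Step 4: necessity of {\rm(ii)}.} Suppose that $\Sigma$ is uncountable. Then some open interval $J$, on which $p$ has a constant value $p_0$, contains an uncountable compact subset of $\Sigma$. This subset contains a Cantor set of Lebesgue measure zero, which carries a nonatomic probability measure. Its distribution function $F$ is continuous and nondecreasing, but not absolutely continuous. We will find $y\in Y$ with $\ip{p_0}{y}=F$, which is a contradiction.

Fix $n$ and put $t_i=\min\{t\mid F(t)=i/n\}$ for $1\le i\le n$. These points lie in the support of the measure, hence in $\Sigma\cap J$. Choose disjoint open intervals $U_i\subset J$ with $t_i\in U_i$ and $\int_{U_i}g\le1/n$. As $t_i$ is singular, some $\varphi\in\DD_{U_i}$ has $\|\varphi\|_{L^1}\ge2/n$. By~\eqref{cone}, $\int_{U_i}\ip{p_0}{\varphi}\ge1/n$. Multiplying by a number in $(0,1]$ and using~\eqref{cone} again, we obtain $\varphi_i\in\DD_{U_i}$ with
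\[
\int_{U_i}\ip{p_0}{\varphi_i}=\frac1n,\qquad\|\varphi_i\|_{L^1}\le\frac2n .
\]
Put $y_n=\II(\varphi_1+\dots+\varphi_n)\in Y$. Exactly $\lfloor nF(t)\rfloor$ of the points $t_i$ lie in $[0,t]$, and $t$ belongs to at most one $U_i$. An interval $[s,t]$ meets at most $n(F(t)-F(s))+3$ of the $U_i$. Consequently, for all $s,t\in[0,T]$,
\begin{equation}\label{cantor}
|\ip{p_0}{y_n(t)}-F(t)|\le\frac{1+2\|p_0\|}n,\qquad\|y_n(t)-y_n(s)\|\le2|F(t)-F(s)|+\frac6n .
\end{equation}
Since $\|y_n\|_{\CC}\le2$, there are $z_n\in\operatorname{conv}\{y_m\mid m\ge n\}\subset Y$ which converge a.e., and so on a dense subset of $[0,T]$. They also satisfy~\eqref{cantor}. By the second estimate and the uniform continuity of $F$, the sequence $\{z_n\}$ is uniformly Cauchy. Its limit $y$ belongs to $Y$, and the first estimate gives $\ip{p_0}{y}=F$.
\end{proof}

\begin{remark}\label{rem:pointwise}
The conditions can be read off from the sets $D(t)$ when $\HH$ is separable and the graph of $C$ is Lebesgue$\,\otimes\,$Borel measurable. In that case $D$ has a measurable graph and nonempty closed values. So it has measurable selections $d_j$ whose values are dense in $D(t)$ for a.e.\ $t$ (see~\cite[Chapter~III]{CV}). The truncations $\mathbf 1_{\{\|d_j\|\le n\}}d_j$ belong to $\DD$. Hence (i) says that $t\mapsto\sup_{d\in D(t)}(\|d\|-\ip{p(t)}{d})$ is integrable for some step function $p$. Similarly, by~\eqref{dom}, $\Sigma$ is the set of points near which $t\mapsto\sup_{d\in D(t)}\|d\|$ is not integrable.
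\end{remark}

Conditions (i) and (ii) are independent, and together they are strictly weaker than boundedness in $W^{1,1}$.

\begin{example}
Let $\HH=\R$, $A_0=A_1=0$, $f=0$ and $u=0$. Then $D(t)=C(t)$ whenever $0\in C(t)$, and Remark~\ref{rem:pointwise} applies to the following sets, defined for $t>0$.
\begin{itemize}
\item For $C(t)=[0,1/t]$, we have $\Sigma=\{0\}$, and (i) holds with $p=1$ and $g=0$. The solution set is closed in $\CC$ and unbounded.
\item For $C(t)=[-1/t,1/t]$, we again have $\Sigma=\{0\}$. But (i) fails, since $(1+|p(t)|)/t$ is not integrable.
\item For $C(t)=[0,\infty)$, condition (i) holds, but $\Sigma=[0,T]$.
\end{itemize}
\end{example}

We end with a situation in which boundedness and closedness reduce to one condition on the data. Recall that the \emph{recession cone} of a nonempty closed convex set $\Omega$ consists of the vectors $d$ with $\Omega+\R_+d\subset\Omega$. Equivalently, it consists of the limits of sequences $z_n/\lambda_n$ with $z_n\in\Omega$ and $\lambda_n\to\infty$.

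\begin{theorem}
Assume {\rm(H1)} and {\rm(H2a)}. Suppose that $\dim\HH_0<\infty$ and that the orthogonal projection of $f(t)$ onto $\HH_0$ does not depend on $t$. Let $C_\infty$ be the recession cone of $C(0)$. Then the following statements about the nonempty set $\Sol$ are equivalent.
\begin{itemize}
\item[\rm(a)] $C_\infty\cap\HH_0\cap f(0)^\perp=\{0\}$.
\item[\rm(b)] $\Sol$ is bounded in $W^{1,1}$.
\item[\rm(c)] $\Sol$ is compact in $\CC$.
\item[\rm(d)] $\Sol$ is closed in $\CC$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $E=\HH_0\cap f(0)^\perp$, so that $D(t)=(C(t)-\dot u(t))\cap E$. By (H2a), the sets $C(t)$ lie within a fixed Hausdorff distance of $C(0)$. In particular, all of them have the recession cone $C_\infty$.

Assume (a). We claim that there is a constant $c$ such that $\|d\|\le c(1+\|x\|)$ whenever $d\in E$ and $x+d\in C(t)$ for some $t$. Otherwise, there are such pairs $(x_n,d_n)$ with $\|d_n\|>n(1+\|x_n\|)$. Along a subsequence, $d_n/\|d_n\|$ tends to a unit vector $d\in E$. Choose $z_n\in C(0)$ with $z_n-x_n-d_n$ bounded. Then $z_n/\|d_n\|\to d$, so $d\in C_\infty$, contrary to (a). Applying the claim with $x=\dot u(t)$ and using Theorem~\ref{thm:bdd}, we get (b).

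Assume (b). Then $\Sigma=\emptyset$, and~\eqref{cone} holds with $p=0$. So $\II\DD$ is closed in $\CC$ by Theorem~\ref{thm:closed}. By~\eqref{dom} it is bounded and equicontinuous, and its elements take values in the finite-dimensional space $\HH_0$. The Arzel\`a--Ascoli theorem gives (c), which implies (d).

If (a) fails, then almost all sets $D(t)$ contain a common ray. Hence $\Sigma=[0,T]$, and (d) fails by Theorem~\ref{thm:closed}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have characterized the pairs $(A_0,A_1)$ for which the solutions of~\eqref{P} always depend continuously on the initial value, and shown that this dependence is then Lipschitz. The optimal modulus in terms of $\alpha_0$, $\|A_0\|$, $\alpha_1$ and $T$ has been computed. The solution set has been described exactly, which settles the two questions of~\cite{Thieu} and yields criteria for its boundedness and its closedness under uniform convergence. For a general individual pair $(A_0,A_1)$, estimate~\eqref{twosided} determines the best modulus only up to a factor of five, and its exact value remains open.

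\begin{thebibliography}{99}

\bibitem{SM} A.H. Siddiqi, P. Manchanda, Variants of Moreau's sweeping process, Adv. Nonlinear Var. Inequal., 5 (2002), 1--16.

\bibitem{DL} G. Duvaut, J.-L. Lions, Inequalities in Mechanics and Physics, Springer, Berlin, 1976.

\bibitem{AHT} S. Adly, T. Haddad, L. Thibault, Convex sweeping process in the framework of measure differential inclusions and evolution variational inequalities, Math. Program., 148 (2014), 5--47.

\bibitem{AL} S. Adly, B.K. Le, On semicoercive sweeping process with velocity constraint, Optim. Lett., 12 (2018), 831--843.

\bibitem{VN} E. Vilches, B.T. Nguyen, Evolution inclusions governed by time-dependent maximal monotone operators with a full domain, Set-Valued Var. Anal., 28 (2020), 569--581.

\bibitem{ATY} S. Adly, N.N. Thieu, N.D. Yen, Convex and nonconvex sweeping processes with velocity constraints: well-posedness and insights, Appl. Math. Optim., 88 (2023).

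\bibitem{Thieu} N.N. Thieu, Solution properties of convex sweeping processes with velocity constraints, arXiv:2109.06556, 2021.

\bibitem{Man} O.L. Mangasarian, A simple characterization of solution sets of convex programs, Oper. Res. Lett., 7 (1988), 21--26.

\bibitem{HU} F. Hiai, H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, J. Multivariate Anal., 7 (1977), 149--182.

\bibitem{Uhl} J.J. Uhl, Jr., The range of a vector-valued measure, Proc. Amer. Math. Soc., 23 (1969), 158--163.

\bibitem{Ole} C. Olech, The characterization of the weak$^*$ closure of certain sets of integrable functions, SIAM J. Control, 12 (1974), 311--318.

\bibitem{Pap} N.S. Papageorgiou, Properties of the trajectories of set-valued integrals in Banach spaces, Bull. Austral. Math. Soc., 41 (1990), 271--281.

\bibitem{Sat} B. Satco, A new relationship between decomposability and convexity, Comment. Math. Univ. Carolin., 47 (2006), 457--466.

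\bibitem{BD} R. Bhatia, C. Davis, A better bound on the variance, Amer. Math. Monthly, 107 (2000), 353--357.

\bibitem{CV} C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Mathematics 580, Springer, Berlin, 1977.

\end{thebibliography}

\end{document}
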